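# Learning POMDPs with a Constant Number of Observations in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

A POMDP is $\alpha$-distinguishable if the emission distributions of its latent states are pairwise $\alpha$ apart. Such POMDPs can be learned with polynomially many samples when each visited state supplies $k$ observations, all but one of them after the episode. Existing guarantees need $k$ to grow with the number of states or observations. We ask whether it must grow when the state space is large but each move has at most $b$ possible outcomes, as in many games. It need not. If the initial state also has at most $b$ possible values, then $k=\Theta(\log b/\alpha^2)$ is necessary and sufficient for polynomial sample complexity, and optimistic maximum likelihood attains $\sqrt T$ regret. If the initial distribution is arbitrary, the threshold becomes $\Theta(\log(bA)/\alpha^2)$, where $A$ is the number of actions. The upper bounds rest on an inequality that controls the latent parameter error by three times the distance between trajectory laws, even though latent states can be decoded only with constant error probability.

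## 1 Introduction

Learning a partially observable Markov decision process (POMDP) can take a number of episodes exponential in the horizon. Guo et al. [1], motivated by saving and loading in games, proposed a stronger form of feedback: after each episode, the learner draws $k-1$ further observations from every latent state it visited. They showed that this makes every $\alpha$-distinguishable POMDP learnable, provided that $k\gtrsim\sqrt O\log(SO)/\alpha^2$. Here $S$ and $O$ are the numbers of states and observations. Replacing their identity tests with maximum likelihood decoding, as Chen et al. [2] do for latent MDPs, lowers the requirement to $k\gtrsim\log S/\alpha^2$. We take this as the baseline.

In both arguments, the observations at a single step must single out one state among all $S$. This seems wasteful in a game, where positions are numerous but a move has few outcomes. A learner who knew the previous state would have only a few candidates to choose from. We therefore ask:

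> *Is the required number of hindsight observations governed by the size of the state space, or by the number of outcomes of a single move?*

The difficulty is that the learner knows neither the previous state nor the model. With constant $k$, a constant fraction of the states on a trajectory may be decoded wrongly, however much data has been collected. Correcting for these errors requires the model at earlier steps, so estimation errors could be amplified at every step.

We show that they are damped instead, and we determine the threshold up to constant factors.

- **Narrow start (Section 3).** Suppose every transition law and the initial law have at most $b$ outcomes. Then $k=\mathcal O(\log b/\alpha^2)$ gives $\sqrt T$ regret with polynomial constants. This $k$ does not depend on the numbers of states, actions or observations, on the horizon, or on the accuracy.
- **An inverse inequality (Section 3.3).** For any two such models, the expected one-step parameter error is at most three times the $\ell_1$ distance between their trajectory laws. No rank, mixing or reachability assumption is needed.
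- **Arbitrary start (Section 4).** Without a restriction on the initial law, $k=\mathcal O(\log(bA)/\alpha^2)$ suffices.
- **Lower bounds (Section 5).** Both bounds are tight for all $b,A\ge2$ and $\alpha\le2/5$. The term $\log A$ is needed even when transitions are deterministic. A bound on the Shannon entropy of the transitions cannot replace the bound on their support.

### 1.1 Related Work

**Sample-efficient learning of POMDPs.** Polynomial guarantees are known for revealing POMDPs [3, 4], decodable POMDPs [5], and their common generalization [6]. They are also known when latent states are shown in hindsight [7], and when the latent dynamics are deterministic [3]. Our algorithm is optimistic maximum likelihood estimation (OMLE) [4], which [1] adapted to multiple observations. What is new is the structural inequality behind its analysis.

**Separation and sparsity.** The closest threshold result is that of Chen et al. [2]. They show that a horizon of roughly $\log(L/\varepsilon)/\alpha^2$ is necessary and sufficient for learning a mixture of $L$ separated MDPs. Their hidden variable is fixed throughout an episode. Our lower bounds borrow their strategy of masking a combination lock with separated auxiliary observations, but with a narrow start the mask must be generated a few bits at a time while the learner watches.

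Sharan et al. [8] learn sparse overcomplete hidden Markov models using a union bound over paths. They assume random emissions, well-conditioned transitions and few short cycles. Zhang et al. [9] pass from likelihood error to parameter error in POMDPs under revealing, full-rank and ergodicity conditions. For Gaussian mixtures, Regev and Vijayaraghavan [10] use separation to refine coarse parameter estimates. Our inequality is in a similar spirit, but it is global and concerns a controlled process.

**Tracking and testing.** The principle that a state can be tracked when information arrives faster than paths multiply is familiar from coding and control [11, 12], where the model is known. We use a filter built from Scheffé tests [13], so that it works for two models at once. Bounded tests also replace likelihood ratios in the robust posteriors of [14]. Our contraction in a weighted $\ell_1$ norm follows the style of Harris's theorem [15].

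## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$. Logarithms are natural unless a base is shown. The notation $\mathcal O(\cdot)$ hides absolute constants, and $\widetilde{\mathcal O}(\cdot)$ also hides logarithmic factors.

**POMDPs.** A model $\theta=(\mathbb T,\mathbb O)$ has $S$ states, $A\ge2$ actions, $O$ observations and horizon $H$. Fix a dummy pair $(s_0,a_0)$. For $0\le h<H$, the next state is $s_{h+1}\sim\mathbb T_h(\cdot\mid s_h,a_h)$, so $\mathbb T_0$ is the initial law. The model is *$\alpha$-distinguishable*, for $\alpha\in(0,1]$, if
$$\|\mathbb O_h(\cdot\mid s)-\mathbb O_h(\cdot\mid s')\|_1\ge\alpha\qquad\text{for all }h\in[H]\text{ and }s\ne s'.$$

**Feedback.** As in [1], the state $s_h$ emits a tuple $z_h\sim\mathbb O_h(\cdot\mid s_h)^{\otimes k}$. Its first coordinate $o_h$ is shown at once, and the others are shown after the episode. A policy $\pi$ chooses $a_h$ from $(o_{1:h},a_{1:h-1})$. We write $\tau_h=(z_1,a_1,\dots,z_h,a_h)$, and $\mathbb P^\pi_\theta$ for the law of $\tau_H$.

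**Learning goal.** The rewards $r_h(o_h)\in[0,1]$ are known, and $V_\theta(\pi)$ is their expected sum. For the true model $\theta^*$, put $V=V_{\theta^*}$ and $V^*=\max_\pi V(\pi)$. A policy is $\varepsilon$-optimal if $V^*-V(\pi)\le\varepsilon$. We count episodes, each of which contains $kH$ observations.

## 3 POMDPs with Bounded Branching

### 3.1 Definition

**Definition 1 (Bounded branching).** A POMDP is *$b$-branching* if $\mathbb T_h(\cdot\mid s,a)$ is supported on at most $b$ states for all $h\ge1$ and all $(s,a)$. It has a *narrow start* if the same is true of $\mathbb T_0$.

The learner knows $b$ and $\alpha$, but not the supports. Nonzero transition probabilities may be arbitrarily small. The case $b=S$ includes every tabular POMDP.

**Relationship with revealing and decodable POMDPs.** Consider a binary tree in which the agent reaches its chosen child with probability $2/3$, and all leaves lead to one common state. Give the states separated, full-support emissions on $O=\mathcal O(\log S)$ symbols; Appendix D.1 constructs such emissions. This model is $2$-branching with a narrow start. It is not decodable, since observations never determine the state. The map from leaves to laws of present and future observations has rank at most $O^k$. For fixed $k$ and large $S$, the model therefore fails both the $k$-observation revealing condition of [1] and its multi-step version at the leaves.

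### 3.2 Algorithm and Guarantee

**Algorithm 1 (OMLE).** The inputs are a class $\Theta$ and a radius $\beta$. Start with $\mathcal D=\emptyset$. For $t=1,\dots,T$:

1. Set $\mathcal L(\theta)=\sum_{(\pi,\tau)\in\mathcal D}\log\mathbb P^\pi_\theta(\tau)$ and $\Theta^t=\{\theta\in\Theta:\mathcal L(\theta)\ge\max_\Theta\mathcal L-\beta\}$.
2. Choose $(\theta^t,\pi^t)$ maximizing $V_\theta(\pi)$ subject to $\theta\in\Theta^t$.
3. Play $\pi^t$, and add the policy and its trajectory to $\mathcal D$.

For $\gamma\in(0,1/10]$, define
$$k_0(\gamma)=1+\left\lceil\frac{111}{\alpha^2}\right\rceil\cdot\left\lceil2\log_2\frac{200\,b}{\gamma}\right\rceil .$$

**Theorem 2 (Learning with a narrow start).** Let $\Theta$ be the class of $\alpha$-distinguishable $b$-branching POMDPs with a narrow start. Let $\theta^*\in\Theta$ and $k\ge k_0(1/10)$. Choose $\beta=\widetilde{\mathcal O}(HS(Ab+O))$ as in Lemma A.2. With probability at least $1-\delta$, Algorithm 1 satisfies
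$$\sum_{t=1}^T\big(V^*-V(\pi^t)\big)\le15H^2\sqrt{SA\beta T\log(1+T)}.$$
In particular, the uniform mixture of the $\pi^t$ is $\varepsilon$-optimal after $\widetilde{\mathcal O}\big(H^5S^2A(Ab+O)/\varepsilon^2\big)$ episodes.

For fixed $b$ and $\alpha$, one value of $k$ thus serves problems of every size. The proof is in Appendix B.3.

### 3.3 From Trajectories to Parameters

To compare two $\alpha$-distinguishable models $\theta$ and $\theta'$, we first put them on a common state space. At each step, match a state of $\theta$ with a state of $\theta'$ if their emissions are at $\ell_1$ distance less than $\alpha/2$. By the triangle inequality, each state has at most one match. The dummy states are matched with each other.

Call each matched pair and each unmatched state a *label*. If a label belongs to only one model, copy its emission and outgoing transitions into the other model, where it is unreachable. This changes neither the trajectory laws nor the branching bounds.

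Let $Q_v$ and $Q'_v$ be the $k$-fold emission laws of label $v$ in the two models. Define
$$K_h(v,z\mid u,a)=\mathbb T_h(v\mid u,a)\,Q_v(z),\qquad e_h(u,a)=\|K_h(\cdot\mid u,a)-K'_h(\cdot\mid u,a)\|_1,$$
where $K'_h$ is the same kernel for $\theta'$. The function $e_h$ takes values in $[0,2]$ and does not depend on any policy. For a policy $\pi$, put
$$E_h=\mathbb E^\pi_\theta\,e_h(s_h,a_h),\qquad\Gamma_h=\|\mathbb P^\pi_\theta(\tau_h=\cdot)-\mathbb P^\pi_{\theta'}(\tau_h=\cdot)\|_1 .$$
Thus $E_h$ is a latent parameter error, while $\Gamma_h$ is a distance between observable laws.

**Theorem 3 (Inverse inequality).** Let $\theta,\theta'$ be $\alpha$-distinguishable and $b$-branching with narrow starts, and let $k\ge k_0(1/10)$. For every policy,
$$\frac13\max_{0\le h<H}E_h\;\le\;\Gamma_H\;\le\;\sum_{h=0}^{H-1}E_h .$$

The left inequality is the substantial one. It says that a model which fits the observations also fits the latent transitions and emissions wherever the policy goes. For example, if the latent state-action probabilities of $\pi$ under $\theta$ are at most $C$ times those of $\pi_0$, then $\Gamma_H$ under $\pi$ is at most $3CH$ times $\Gamma_H$ under $\pi_0$.

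**Proof by a shared filter.** We build one filter that tracks the state under both models, and we study the difference between their joint laws of state and history. The part of this difference on the filter's top guess is controlled by $\Gamma_h$ and by the part on the other states. We show that the latter part contracts in a weighted norm.

The feedback model enters twice. Independent repetitions ensure that the tests are accurate even under the measure $|Q_v-Q'_v|$. The fact that the policy cannot react to hindsight observations ensures that the filter stays accurate conditionally on any latent path and actions, however unlikely. The details are in Appendices B.1 and B.2.

## 4 Arbitrary Initial Distributions

With an arbitrary initial law, the parameters of the first steps need not be identifiable. The next result shows that this ambiguity fades geometrically.

**Proposition 4 (Inverse inequality after an opening phase).** Let $\theta,\theta'$ be $\alpha$-distinguishable and $b$-branching. Let $\gamma\in(0,1/10]$ and $k\ge k_0(\gamma)$, and put $h_0=1+\lceil\log S/\log(1/\gamma)\rceil$. For every policy and $h_0\le h<H$,
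$$E_h\le3\Gamma_H+\gamma^{h-h_0},\qquad\Gamma_H\le2\Gamma_h+\gamma^{h-h_0}+\sum_{j=h}^{H-1}E_j .$$

The opening can be explored with uniformly random actions, at a cost exponential in its length. That cost is polynomial once $1/\gamma$ is a power of $A$. **Algorithm 2** is Algorithm 1 with one addition: each iteration also plays the uniformly random policy and adds the result to $\mathcal D$.

**Theorem 5 (Learning with an arbitrary start).** Let $\Theta$ be the class of all $\alpha$-distinguishable $b$-branching POMDPs, and let $\theta^*\in\Theta$. Let $\ell\ge1$ and
$$k\ge k_0\big((10A)^{-\ell}\big)=\mathcal O\big(\ell\log(bA)/\alpha^2\big).$$
Choose $\beta$ as in Lemma A.2. With probability at least $1-\delta$, Algorithm 2 satisfies
$$\frac1T\sum_{t=1}^T\big(V^*-V(\pi^t)\big)=\mathcal O\left(H^2\sqrt{\frac{SA\beta\log(1+T)}T}+HA\sqrt{\frac{S^{1/\ell}\,\beta}{T^{1-1/(2\ell)}}}\right).$$

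Already $\ell=1$ gives polynomial sample complexity. Both results are proved in Appendix C.

## 5 Lower Bounds

The next theorem shows that both logarithms are needed, and that each is multiplied by $1/\alpha^2$.

**Theorem 6 (Too few observations).** For every integer $d\ge1$ there is $c_d>0$ with the following property. Fix $A\ge2$, $\alpha\le2/5$ and $k\ge1$, and consider either of these settings:

1. $b$-branching POMDPs with a narrow start, where $b\ge2$ and $k\le c_d\log b/\alpha^2$;
2. POMDPs with deterministic transitions and an arbitrary initial law, where $k\le c_d\log A/\alpha^2$.

For infinitely many $S$, the setting contains a family of $\alpha$-distinguishable POMDPs with $O=\mathcal O(\log S)$ and $H=\mathcal O(d\log S)$ such that any algorithm finding a $1/2$-optimal policy with probability at least $1/2$ on every member needs more than $S^d$ episodes. This holds even if the emissions and the initial law are known.

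**Proof by a changing key.** The state consists of an $n$-bit key and one bit recording progress in a combination lock. Observations are noisy linear functions of the key, and one of these functions masks the progress bit. In the first setting, the key starts at zero and receives about $\log_2b$ random bits per step. We show that this is fast enough to keep the mask effective. See Appendix D.

**Corollary 7 (The thresholds).** Fix $b,A\ge2$ and $\alpha\le2/5$. Let $k^\star_d$ be the least $k$ such that, for all $S,O,H$ and $\varepsilon\in(0,1)$, an $\varepsilon$-optimal policy of any $\alpha$-distinguishable $b$-branching POMDP can be found with probability at least $1/2$ in $(SAOH/(\alpha\varepsilon))^d$ episodes. For every $d$ above an absolute constant,
$$k^\star_d=\begin{cases}\Theta(\log b/\alpha^2)&\text{with a narrow start},\\[2pt]\Theta(\log(bA)/\alpha^2)&\text{with an arbitrary start},\end{cases}$$
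where the implied constants depend only on $d$.

The analogy with coding suggests replacing $\log b$ by the Shannon entropy of a transition. This fails.

**Proposition 8 (Bounded entropy is not enough).** Fix $k\ge1$ and $\alpha\le2/5$. For infinitely many $S$, there is a family of $\alpha$-distinguishable POMDPs with $A=2$ and $O,H\le\operatorname{polylog}S$, in which the initial law and all transition laws have entropy at most two bits. On this family, finding a $(1/S)$-optimal policy with probability at least $1/2$ takes $S^{\Omega(\log S/(k\log\log S))}$ episodes.

## 6 Conclusion

The number of hindsight observations needed for a distinguishable POMDP is governed by its branching, and also by its number of actions when the initial law is unrestricted. It need not grow with the number of states.

Our guarantees are statistical. The algorithms are not computationally efficient, and we have not optimized their polynomial factors. The constant in Theorem 6 depends on the degree $d$, so the exact sample complexity below the thresholds is not determined here.

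## A Technical Lemmas

The four lemmas in this appendix are standard; see [16], [4], [17] and [18] respectively. We prove them in the forms we use.

**Lemma A.1.** Let $R$ be a positive square matrix with $R_{uv}R_{vu}=1$ for all $u,v$, and let $x_u=1/\sum_vR_{uv}$. Then $\sum_ux_u\le1$.

*Proof.* By the AM–GM inequality,
$$\sum_ux_u=\sum_{u,v}x_u^2R_{uv}=\frac12\sum_{u,v}\big(x_u^2R_{uv}+x_v^2R_{vu}\big)\ge\Big(\sum_ux_u\Big)^2.\qquad\square$$

**Lemma A.2.** Let $\Theta\ni\theta^*$ consist of $b$-branching models, and suppose at most $N$ episodes are played. There is
$$\beta=\mathcal O\big(HS(Ab+O)\log(2NHSOk)+\log(1/\delta)\big),\qquad\beta\ge1,$$
such that the following holds with probability at least $1-\delta$. At every iteration, $\theta^*\in\Theta^t$, and every $\theta\in\Theta^t$ satisfies
$$\frac14\sum_{(\pi,\tau)\in\mathcal D}\|\mathbb P^\pi_\theta-\mathbb P^\pi_{\theta^*}\|_1^2\le\sum_{(\pi,\tau)\in\mathcal D}\Big\|\sqrt{\mathbb P^\pi_\theta}-\sqrt{\mathbb P^\pi_{\theta^*}}\Big\|_2^2\le6\beta .$$

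*Proof.* Round every entry of $\theta$ up to a multiple of $1/\lceil2NH(S+kO)\rceil$. The resulting unnormalized law satisfies $\tilde P^\pi\ge\mathbb P_\theta^\pi$ and $\|\tilde P^\pi\|_1\le1+1/N$ for every $\pi$. Zero entries stay zero, so the number $\mathcal N$ of rounded models satisfies $\log\mathcal N=\mathcal O(HS(Ab+O)\log(2NHSOk))$. Set $\beta=1+\log(2\mathcal N/\delta)$.

Fix a rounded model. Let $Y_i$ be its likelihood ratio to the truth in episode $i$, and let $y_i=\sum_\tau\big(\tilde P^{\pi_i}(\tau)\,\mathbb P^{\pi_i}_{\theta^*}(\tau)\big)^{1/2}$. Both $\prod_iY_i/(1+1/N)$ and $\prod_i\sqrt{Y_i}\,e^{1-y_i}$ are nonnegative supermartingales, the second because $ye^{1-y}\le1$. By Ville's inequality and a union bound, with probability at least $1-\delta$ all these processes stay below $2\mathcal N/\delta$.

The first process gives $\mathcal L(\theta)\le\mathcal L(\theta^*)+\beta$ for all $\theta$, so $\theta^*\in\Theta^t$. If $\theta\in\Theta^t$, its rounding has $\prod_iY_i\ge e^{-\beta}$, and the second process gives $\sum_i(1-y_i)\le3\beta/2-1$. Hence
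$$\sum_i\Big\|\sqrt{\tilde P^{\pi_i}}-\sqrt{\mathbb P^{\pi_i}_{\theta^*}}\Big\|_2^2\le3\beta-1,\qquad\sum_i\Big\|\sqrt{\tilde P^{\pi_i}}-\sqrt{\mathbb P^{\pi_i}_{\theta}}\Big\|_2^2\le1 .$$
The triangle inequality gives the bound $6\beta$. The other stated inequality is Cauchy–Schwarz. $\square$

**Lemma A.3.** Let $\mu_1,\dots,\mu_T\in\mathbb R^n$ be probability vectors, and let $g_1,\dots,g_T\in[0,2]^n$. Suppose $\sum_{i<t}\langle\mu_i,g_t\rangle^2\le\zeta$ for all $t$, where $\zeta\ge4$. Then
$$\sum_t\langle\mu_t,g_t\rangle\le2\sqrt{n\zeta T\log(1+T)}.$$

*Proof.* Put $M_t=\frac\zeta{4n}I+\sum_{i<t}\mu_i\mu_i^\top$. Then $g_t^\top M_tg_t\le2\zeta$, so $\langle\mu_t,g_t\rangle^2\le2\zeta\min\{1,\mu_t^\top M_t^{-1}\mu_t\}$. These minima sum to at most $2\log(\det M_{T+1}/\det M_1)\le2n\log(1+T)$. Apply Cauchy–Schwarz. $\square$

**Lemma A.4.** Let $\chi$, side information $Z$, and bits $X_1,\dots,X_N$ have any joint law, and let $R\in[0,1]$. Form $Y$ by flipping each bit independently with probability $(1-R)/2$. Form $Y^{\rm er}$ by revealing each bit independently with probability $R^2$ and erasing it otherwise. Then $I(\chi;Z,Y)\le I(\chi;Z,Y^{\rm er})$.

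*Proof.* We use the strong data processing inequality for the binary symmetric channel [18]: if $\chi\to X\to Y$ is a Markov chain and $Y$ is the bit $X$ flipped with probability $(1-R)/2$, then $I(\chi;Y)\le R^2I(\chi;X)$.

Replace the channels one at a time. If $Z'$ consists of $Z$ and all outputs other than the $i$-th, then
$$I(\chi;Y_i\mid Z')\le R^2I(\chi;X_i\mid Z')=I(\chi;Y^{\rm er}_i\mid Z').$$
By the chain rule, no replacement decreases the mutual information. $\square$

## B Proofs for Section 3

### B.1 The Shared Filter

Fix two $\alpha$-distinguishable $b$-branching models, aligned as in Section 3.3, and a policy. Let $k\ge k_0(\gamma)$, and put
$$\eta=\gamma/11,\qquad n_0=\lceil111/\alpha^2\rceil,\qquad J=\lceil2\log_2(200b/\gamma)\rceil .$$
Split each observation tuple as $z=(z^0,z^1,\dots,z^J)$. The blocks $z^1,\dots,z^J$ contain $n_0$ hindsight observations each. The block $z^0$ contains the observation shown to the policy and any that are left over.

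**Lemma B.1 (Tests).** For labels $v,v'$ at the same step, there are positive functions $\Lambda_{vv'}$ of $(z^1,\dots,z^J)$ with $\Lambda_{vv'}\Lambda_{v'v}=1$ and the following property. If $v'\ne v$ and $m\in\{Q_v,\,Q'_v,\,|Q_v-Q'_v|\}$, then
$$\sum_zm(z)\Lambda_{vv'}(z)\le\frac\eta{2b}\|m\|_1 .$$

*Proof.* Set $\Lambda_{vv}=1$. For each pair of distinct labels, fix an order $(v,v')$. Let $\mathcal P_v$ be the set of the at most two emission laws of $v$. By the construction of the labels, $\|p-q\|_1\ge\alpha/2$ whenever $p\in\mathcal P_v$ and $q\in\mathcal P_{v'}$.

Say that $p$ *beats* $q$ on a block if the empirical frequency of the set $\{o:p(o)>q(o)\}$ exceeds the average of its probabilities under $p$ and $q$. By Hoeffding's inequality, this test errs under either law with probability at most $e^{-n_0\alpha^2/32}\le1/32$.

The block *votes for* $v$ if some $p\in\mathcal P_v$ beats every $q\in\mathcal P_{v'}$, and for $v'$ otherwise. Under any law in $\mathcal P_v\cup\mathcal P_{v'}$, a union bound shows that the vote is wrong with probability at most $1/16$.

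Let $\lambda_{vv'}$ equal $1/4$ on a vote for $v$ and $4$ on a vote for $v'$, and let $\lambda_{v'v}=1/\lambda_{vv'}$. For either order of the labels, $\lambda_{vv'}$ has mean at most $1/2$ under each law in $\mathcal P_v$. Define $\Lambda_{vv'}=\prod_{j=1}^J\lambda_{vv'}(z^j)$. Its mean under $Q_v$ or $Q'_v$ is at most $2^{-J}$.

For the third measure, factor $Q_v=\bigotimes_{j=0}^JP_j$ and $Q'_v=\bigotimes_{j=0}^JP'_j$ over the blocks. Telescoping gives
$$|Q_v-Q'_v|\le\sum_{j=0}^J\ \bigotimes_{i<j}P_i\otimes|P_j-P'_j|\otimes\bigotimes_{i>j}P'_i ,$$
and marginalization gives $\|P_j-P'_j\|_1\le\|Q_v-Q'_v\|_1$. Against $\Lambda_{vv'}$, the term $j=0$ contributes at most $2^{-J}\|Q_v-Q'_v\|_1$. Each other term contributes at most $4\cdot2^{-(J-1)}\|Q_v-Q'_v\|_1$. Finally,
$$(8J+1)2^{-J}\le9\cdot2^{-J/2}\le\frac{9\gamma}{200b}\le\frac\eta{2b}.\qquad\square$$

**The filter.** Set $b_h=b$ for $h\ge1$. Set $b_0=b$ if both starts are narrow, and $b_0=S$ otherwise. Given the action $a_h$, write $u\to v$ if either model allows this transition. Each label has at most $2b_h$ successors.

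Let $\nu_0$ be the point mass at the dummy label. Define recursively
$$\bar\nu_{h+1}(v)=\frac1{2b_h}\sum_{u:\,u\to v}\nu_h(u),\qquad\nu_{h+1}(v)=\frac{\bar\nu_{h+1}(v)}{\sum_{v'}\bar\nu_{h+1}(v')\,\Lambda_{vv'}(z_{h+1})}.$$
The vector $\nu_h$ depends only on $a_{1:h-1}$ and the hindsight blocks. It is positive on every label that either model can reach with those actions. Sums below are restricted to its support.

Apply Lemma A.1 to the matrix $\Lambda_{vv'}\bar\nu_{h+1}(v')/\bar\nu_{h+1}(v)$. It shows that every $\nu_h$, and hence every $\bar\nu_h$, has total mass at most one. Put $w_h=1/\nu_h$, and let $\hat s_h$ maximize $\nu_h$. Every other label has $\nu_h\le1/2$, so
$$\mathbf 1\{v\ne\hat s_h\}\le w_h(v)-1.\tag{1}$$

If $u\to v$, then $\bar\nu_{h+1}(v)\ge\nu_h(u)/(2b_h)$. Therefore
$$w_{h+1}(v)-1\le2b_h\,w_h(u)\sum_{v'\ne v}\bar\nu_{h+1}(v')\Lambda_{vv'}(z_{h+1}).$$
For fixed $\tau_h$ and each of the three measures $m$ in Lemma B.1, it follows that
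$$\sum_{z_{h+1}}m(z_{h+1})\big(w_{h+1}(v)-1\big)\le\frac{b_h}b\,\eta\,w_h(u)\,\|m\|_1.\tag{2}$$

Let $h_0=0$ if both starts are narrow. Otherwise let $h_0$ be as in Proposition 4.

**Lemma B.2 (Conditional accuracy).** Under either model, for $h\ge h_0$,
$$\mathbb E\big[w_h(s_h)-1\mid s_{1:h},a_{1:h}\big]\le0.03 .$$

*Proof.* The policy does not see the hindsight blocks. Conditionally on the latent path and the actions, these blocks therefore remain independent and keep their emission laws. Keep this conditioning fixed, and let $\kappa_j$ be the conditional mean of $w_j(s_j)-1$ for $j\le h$. Then $\kappa_0=0$, and (2) gives
$$\kappa_{j+1}\le(b_j/b)\,\eta\,(1+\kappa_j).$$
With narrow starts, $\kappa_h\le\eta/(1-\eta)$. Otherwise $\kappa_h\le\eta/(1-\eta)+S\eta^h$, and $S\eta^h\le\eta$ for $h\ge h_0$. Since $\eta\le1/110$, the claim follows. $\square$

### B.2 Proof of Theorem 3

We keep the general setting of Appendix B.1, so that the argument also yields Proposition 4. Let $F_h(u,\tau_h)$ and $F'_h(u,\tau_h)$ be the joint laws of label and history in the two models. Put
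$$\Delta_h=F_h-F'_h,\qquad D_h=\|\Delta_h\|_1,\qquad G_h=\sum_{u,\tau_h}|\Delta_h(u,\tau_h)|\,\big(w_h(u)-1\big).$$
Note that $D_0=G_0=0$ and $\Gamma_h\le D_h$, and that $\Gamma_h$ is nondecreasing in $h$.

The factor $\pi(a_{h+1}\mid\cdot)$ is common to both models. It sums to one in all the norms below, since $w_{h+1}$ does not depend on $a_{h+1}$. Omitting this factor, we have
$$\Delta_{h+1}(v,\tau_h,z)=\sum_u\Delta_h(u,\tau_h)K'_h(v,z\mid u,a_h)+\sum_uF_h(u,\tau_h)(K_h-K'_h)(v,z\mid u,a_h).\tag{3}$$
The two terms have $\ell_1$ norms at most $D_h$ and $E_h$. Thus $D_{h+1}\le D_h+E_h$, and
$$\Gamma_H\le D_h+\sum_{j=h}^{H-1}E_j.\tag{4}$$
Taking $h=0$ gives the right inequality of the theorem. For the left one, let $h\ge h_0$.

**Step 1: the joint error.** For each history,
$$|\Delta_h(\hat s_h,\tau_h)|\le\Big|\sum_u\Delta_h(u,\tau_h)\Big|+\sum_{u\ne\hat s_h}|\Delta_h(u,\tau_h)|.$$
Add the remaining labels, sum over histories and use (1). This gives
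$$D_h\le\Gamma_h+2G_h.\tag{5}$$

**Step 2: the parameter error.** In the second term of (3), separate the summand $u=\hat s_h$ and apply the reverse triangle inequality. The norm of that term is at least
$$E_h-2\,\mathbb E^\pi_\theta\big[e_h(s_h,a_h)\mathbf 1\{s_h\ne\hat s_h\}\big]\ge0.94\,E_h,$$
by (1) and Lemma B.2. By (3), the same norm is at most $D_h+D_{h+1}$. Hence
$$E_h\le1.07\,(D_h+D_{h+1}).\tag{6}$$

**Step 3: the weighted error.** For $h\ge h_0$ we have $b_h=b$. By (2), the first term of (3) contributes at most $\eta\sum|\Delta_h|w_h=\eta(D_h+G_h)$ to $G_{h+1}$.

For the second term, fix $(u,a)$ and suppress it from the notation. We have
$$|K_h-K'_h|(v,z)\le|\mathbb T_h-\mathbb T'_h|(v)\,Q'_v(z)+\mathbb T_h(v)\,|Q_v-Q'_v|(z).$$
Marginalization gives $\|\mathbb T_h-\mathbb T'_h\|_1\le e_h$. The triangle inequality then gives $\sum_v\mathbb T_h(v)\|Q_v-Q'_v\|_1\le2e_h$. So (2) implies
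$$\sum_{v,z}|K_h-K'_h|(v,z)\big(w_{h+1}(v)-1\big)\le3\eta\,w_h(u)\,e_h(u,a).$$
Integrate against $F_h$ and use Lemma B.2. Together with the first term, this yields
$$G_{h+1}\le\eta\,(D_h+G_h+3.1E_h).\tag{7}$$

**Step 4: contraction.** Substituting (6) and then (5) into (7) gives
$$G_{h+1}\le\eta\,(7.8\,\Gamma_{h+1}+9.8\,G_h+6.8\,G_{h+1}).$$
Since $\eta=\gamma/11\le1/110$, we can rearrange to obtain $G_{h+1}\le\gamma(\Gamma_{h+1}+G_h)$. As $\gamma\le1/10$, induction gives
$$G_h\le\Gamma_h/9+\gamma^{h-h_0}G_{h_0}.$$
Returning to (5) and (6),
$$D_h\le\tfrac{11}9\Gamma_h+2\gamma^{h-h_0}G_{h_0},\qquad E_h\le3\Gamma_{h+1}+5\gamma^{h-h_0}G_{h_0}.\tag{8}$$
With narrow starts, $h_0=0$ and $G_0=0$. Hence $E_h\le3\Gamma_H$. $\square$

### B.3 Proof of Theorem 2

Work on the event of Lemma A.2 with $N=T$. Apply Theorem 3 to the pair $(\theta^*,\theta^t)$. Let $e^t_h$ be its error function, restricted to the state-action pairs of $\theta^*$. Let $\mu^i_h$ be the law of $(s_h,a_h)$ under $\theta^*$ and $\pi^i$. The left inequality gives
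$$\sum_{i<t}\langle\mu^i_h,e^t_h\rangle^2\le9\cdot24\beta=216\beta .$$
Optimism and the right inequality give
$$V^*-V(\pi^t)\le V_{\theta^t}(\pi^t)-V(\pi^t)\le\frac H2\big\|\mathbb P^{\pi^t}_{\theta^t}-\mathbb P^{\pi^t}_{\theta^*}\big\|_1\le\frac H2\sum_{h=0}^{H-1}\langle\mu^t_h,e^t_h\rangle .$$
Sum over $t$, and apply Lemma A.3 for each $h$ with $n\le SA$ and $\zeta=216\beta$. $\square$

## C Proofs for Section 4

### C.1 Proof of Proposition 4

Run Appendix B with $b_0=S$ and the stated $h_0$; this is valid for any initial laws. Since $|\Delta_{h_0}|\le F_{h_0}+F'_{h_0}$, Lemma B.2 gives $G_{h_0}\le0.06$. Both claims now follow from (4) and (8). $\square$

### C.2 Proof of Theorem 5

Work on the event of Lemma A.2 with $N=2T$. Put $\gamma=(10A)^{-\ell}$ and $m=h_0+\lceil\log\sqrt T/\log(1/\gamma)\rceil$. Then
$$\gamma^{m-h_0}\le T^{-1/2},\qquad A^{m-1}\le A^2(S\sqrt T)^{1/\ell}.$$
Use the notation of Appendix B.3, and let $\Gamma^t_h$ refer to the pair $(\theta^*,\theta^t)$ under $\pi^t$.

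**The opening.** Let $m'=\min\{m,H\}$. The squared Hellinger distance between the two laws of $\tau_{m'}$ is linear in the policy's action probabilities, with nonnegative coefficients, and the last action sums out. Its value under $\pi^t$ is therefore at most $A^{m'-1}$ times its value under the uniform policy. The dataset contains $t-1$ uniform episodes. Lemma A.2 and data processing give, for $t\ge2$,
$$\Gamma^t_{m'}\le2\sqrt{6\beta A^{m-1}/(t-1)}.$$
Thus $\sum_t\Gamma^t_{m'}=\mathcal O\big(\sqrt{A^{m-1}\beta T}\big)$. If $m\ge H$, the theorem follows from $V^*-V(\pi^t)\le H\Gamma^t_H/2$.

**The remaining steps.** If $m<H$, Proposition 4 gives, for $m\le h<H$,
$$\sum_{i<t}\langle\mu^i_h,e^t_h\rangle^2\le18\cdot24\beta+2\le434\beta .$$
It also gives
$$\Gamma^t_H\le2\Gamma^t_m+T^{-1/2}+\sum_{h=m}^{H-1}\langle\mu^t_h,e^t_h\rangle .$$
Sum over $t$, apply Lemma A.3, and multiply by $H/(2T)$. $\square$

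## D Proofs for Section 5

### D.1 The Hard Instances

Put $B=2d+1$, and let $n$ be large. Choose $\lambda\in(0,1)$, depending only on $d$, such that $(e(2B+11)/\lambda)^\lambda\le\sqrt2$. Set
$$L=\lfloor\lambda n\rfloor,\qquad M=8n,\qquad m=\lceil Bn/\log_2A\rceil,\qquad R=5\alpha/2 .$$
In setting 1, let $r=\lfloor\log_2b\rfloor$ and $W=\lceil(B+2)n/r\rceil$. In setting 2, let $W=1$. The horizon is $H=W+m\le(2B+3)n$.

**The code.** There are vectors $g_1,\dots,g_M,f_1,\dots,f_H\in\mathbb F_2^n$ with two properties:

- **(C1)** For each $x\ne0$, at least $M/4$ indices $i$ have $\langle g_i,x\rangle=1$.
- **(C2)** Any $L$ or fewer of the $M+H$ vectors are linearly independent.

Indeed, for uniformly random vectors, (C1) fails with probability at most $2^ne^{-M/8}$. Property (C2) fails with probability at most $2^{-n}(e(M+H)/L)^L\le2^{-n/2}$.

**States and transitions.** A state is a pair $(x,c)\in\mathbb F_2^n\times\mathbb F_2$, so $S=2^{n+1}$. The key $x$ is not affected by actions.

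- In setting 1, $x_0=0$ and $x_h=x_{h-1}+U_h\xi_h$. The $\xi_h\in\mathbb F_2^r$ are independent and uniform, and the matrices $U_h\in\mathbb F_2^{n\times r}$ are fixed below. The model is $b$-branching with a narrow start.
- In setting 2, $x_1$ is uniform and never changes.

The only unknown is a password $a^*_W,\dots,a^*_{H-1}$ of length $m$. Set $c_h=1$ for $h\le W$, and $c_{h+1}=c_h\mathbf 1\{a_h=a^*_h\}$ for $h\ge W$.

**Emissions.** Draw an index $i$, equal to $0$ with probability $1/5$ and otherwise uniform on $[M]$. The *clean bit* is $\langle f_h,x\rangle+c$ if $i=0$, and $\langle g_i,x\rangle$ otherwise. We call $f_h$ or $g_i$ the *vector* of the observation.

The observation consists of $i$, the clean bit flipped with probability $(1-R)/2$, and the flag $c\,\mathbf 1\{h=H\}$. The flag is the reward, so $V^*=1$. By (C1), the clean bits of any two states differ on a set of indices of probability at least $1/5$. Their emissions are therefore at distance at least $2R/5=\alpha$.

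If the longest correct prefix of the password has length $j\in\{0,\dots,m\}$, then $c_h=\mathbf 1\{h\le W+j\}$. Let $P_j$ be the law of all $kH$ observations, without their flags, for this sequence $(c_h)$.

**Lemma D.1 (Progress is hidden).** If $c_d$ is small enough, the $U_h$ can be chosen so that $\|P_j-P_0\|_1\le3\sqrt p$ for all $j$, where $p=2H2^{-Bn}$.

*Proof.* We first study an erasure experiment, in which every index is shown and each clean bit is revealed with probability $R^2$. Let $\Xi$ record the indices and which bits are revealed. It is independent of the states.

**Step 1: few bits are revealed in a window.** A *window* is an interval of $W$ steps in $[H]$ in setting 1, and all of $[H]$ in setting 2. Let $W'$ be its length. For large $n$, the assumption on $k$ gives $kW'R^2\le13c_d(B+3)n$ in both settings. Choose $c_d$ so that $13ec_d(B+3)/\lambda\le2^{-B/\lambda}$. A given window then contains more than $L$ revealed bits with probability at most
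$$\left(\frac{ekW'R^2}{L+1}\right)^{L+1}\le2^{-Bn}.$$

**Step 2: no linear relation survives a window.** This step concerns setting 1 only. Draw the $U_h$ independently and uniformly. Fix a window with at most $L$ revealed bits. For $v\in\mathbb F_2^n$ and a set $I$ of revealed observations in the window, let $v_h$ be $v$ plus the sum of the vectors of $I$ at steps $h$ and later.

Say that $(v,I)$ *survives* if $v_h\ne0$ and $U_h^\top v_h=0$ at every step of the window. Each pair survives with probability at most $2^{-rW}$. So some pair survives with probability at most $2^{n+L-rW}\le2^{-Bn}$.

Call $\Xi$ *good* if every window has at most $L$ revealed bits and, in setting 1, no surviving pair. By averaging, we can fix the $U_h$ so that $\Xi$ is good with probability at least $1-p$.

**Step 3: a good pattern reveals nothing about progress.** Given $\Xi$, the revealed bits are uniform on a coset of a subspace, and only the shift depends on $j$. Let $I$ be any set of revealed observations whose key terms sum to zero identically. By linear duality, the coset is independent of $j$ if every such $I$ contains an even number of index-$0$ observations at each step $h>W$.

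In setting 2, the set $I$ has at most $L$ elements and its vectors sum to zero. By (C2), each vector occurs an even number of times, as required.

In setting 1, let $v_h$ be the sum of the vectors of $I$ at steps $h$ and later, so that $v_{H+1}=0$. The key terms sum to $\sum_h\langle v_h,U_h\xi_h\rangle$. Hence $U_h^\top v_h=0$ for every $h$. Since no pair survives, every window contains a step at which $v_h=0$.

Each $h>W$ therefore lies in an interval $[h_1,h_2)$ with $v_{h_1}=v_{h_2}=0$ and $h_2-h_1\le W$. The vectors of $I$ in this interval sum to zero, and there are at most $L$ of them. By (C2), $f_h$ occurs an even number of times.

**Step 4: return to noisy bits.** Let a fair bit $\chi$ choose between progress $j$ and progress $0$. By Step 3, the erasure experiment carries at most $p\log2$ nats of information about $\chi$. By Lemma A.4, so do the actual observations. Pinsker's inequality bounds this information below by $\|P_j-P_0\|_1^2/8$. The claim follows. $\square$

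### D.2 Proof of Theorem 6 and Corollary 7

Consider an idealized environment in which the unflagged observations have law $P_0$ whatever the actions are. Its final flag still reports whether the password was entered.

Write $z$ for the unflagged observations and $a=a_{1:H-1}$ for the actions. Let $\pi(a\,\|\,z)$ be the product of the policy's action probabilities, and let $j(a)$ be the progress of $a$. The true and idealized episode laws are $\pi(a\,\|\,z)P_{j(a)}(z)$ and $\pi(a\,\|\,z)P_0(z)$. Since $\sum_a\pi(a\,\|\,z)=1$, their $\ell_1$ distance is at most
$$\sum_{j=1}^m\|P_j-P_0\|_1\le3m\sqrt p .$$

Draw the password uniformly. Run the algorithm for $N$ episodes, and then run its output $\hat\pi$ once. In the idealized environment, a failed attempt only excludes one password. The probability that any of the $N+1$ attempts succeeds is thus at most $(N+1)A^{-m}$. Coupling the two environments episode by episode gives
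$$\mathbb E\,V(\hat\pi)\le(N+1)\big(A^{-m}+3m\sqrt p\big).\tag{9}$$
If $N\le S^d$, the right side is at most $\operatorname{poly}(n)\,2^{-n/2}$, which tends to zero. A successful algorithm would have $\mathbb E\,V(\hat\pi)\ge1/4$. This proves Theorem 6.

The upper bounds in Corollary 7 follow from Theorem 2 and from Theorem 5 with $\ell=1$. If $b>S$, replace $b$ by $S$ and discard surplus observations.

For the lower bounds, the hard instances satisfy $SAOH/(\alpha\varepsilon)\le S^2$ when $\varepsilon=1/2$ and $S$ is large. Apply Theorem 6 with $2d$ in place of $d$. For an arbitrary start, both settings of that theorem are available, and $\log(bA)\le2\max\{\log b,\log A\}$. $\square$

### D.3 Proof of Proposition 8

Take vectors $g_1,\dots,g_{8n},f_1,\dots,f_n$ satisfying (C1) and (C2), where now $L=\lfloor\lambda n\rfloor$ for an absolute constant $\lambda$. Divide the episode into $q=\lfloor n/\log_2n\rfloor$ phases of $\lfloor L/k\rfloor$ steps each. Use the emissions of Appendix D.1, with the vector $f_i$ at the $i$-th step of every phase. The password is binary and occupies the first $m=H-1$ steps.

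At the start of each phase, with probability $1/n$, draw a fresh uniform key and keep it for that phase. Otherwise move to an absorbing state that emits its own symbol and gives no reward. Each such law has entropy at most $1+n/n=2$ bits, and all other transitions are deterministic. We have $S=2^{n+1}+1$ and $V^*=n^{-q}\ge2^{-n}$.

A phase contains at most $L$ observations. By (C2), the clean bits of distinct vectors within a phase are independent and uniform, whatever the progress. The absorption time is also independent of progress. Hence $P_j=P_0$ for every $j$, and the argument for (9) gives $\mathbb E\,V(\hat\pi)\le(N+1)2^{-m}$.

A successful algorithm has $\mathbb E\,V(\hat\pi)\ge2^{-n-2}$. Therefore $N+1\ge2^{m-n-2}$. Since $m=\Omega(n^2/(k\log n))$, the proposition follows. $\square$
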